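# A Finite Successive Projection Method of Nearly Optimal Length for Multicommodity Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual method of Lin and Lin for $K$-commodity network flow problems repeatedly projects a point onto the set $\{x\in\Re^K \mid x\ge 0,\ \sum_k x_k\le d\}$. Successive projection onto these constraints need not terminate, and for this reason they seal components according to the input. We ask whether one short list of half-spaces, chosen before the input is known, can do the same job. We show that it can: the projection is exactly a composition of $O(K^2\log^2K)$ ordinary projections onto half-spaces, with no correction terms and no auxiliary variables. The coefficients are real algebraic numbers. We also show that at least $K^2/48$ half-spaces are necessary, however they are chosen. If the half-spaces contain the set and arbitrary positive relaxation factors are allowed, the optimal length is $\Theta(K^2)$. The polynomial construction depends on all commodities using capacity at the same rate. For certain rates that are powers of two, any exact list with algebraic coefficients takes exponentially many bits to write down.

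**Keywords:** multicommodity flow; successive projection; finite termination; projection onto a simplex; lower bounds

## 1. INTRODUCTION

We study the following projection problem:

$$\min \|x-y\|_2^2, \tag{1a}$$

subject to

$$x_k\ge 0,\quad k=1,\ldots,K, \tag{1b}$$

$$\mathbf 1^Tx\le d, \tag{1c}$$

where $K\ge2$ is the number of commodities, $x_k$ is the flow of commodity $k$ on one arc, $d>0$ is the capacity of that arc, and $\mathbf 1$ is the vector of ones. We write $\mathcal F$ for the set defined by (1b) and (1c), and $\Pi y$ for the solution.

Problem (1a)–(1c) is solved for every arc in every iteration of the dual projected pseudo-quasi-Newton (DPPQN) method of Lin and Lin [14]. For general polyhedra, projecting onto the constraints in turn yields only a feasible point, and the correction vectors of Dykstra [9] and Han [10] are used to obtain the nearest one. Lin and Lin observed that $\mathcal F$ needs no corrections, but that the uncorrected process can be infinite even for $K=2$. Their successive projection and (truncated) seal algorithm gains finiteness by recording the components that have reached zero and moving only the others. The sorting method [12], Michelot's method [16], and later algorithms [5, 7, 8] also adapt their operations to $y$, and linear time is attainable in this way [5].

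Much less is known about projections applied in a fixed order. Alternating projection between two intersecting closed convex sets either ends after the first cycle or never ends [15]; finite convergence for disjoint sets is studied in [6]. Two projections give the nearest point of the intersection of a convex cone with a ball centered at its apex [2]. They also do so for two half-spaces with orthogonal or parallel normals, while for normals at an obtuse angle, Ouyang [18] proves linear convergence. Bauschke et al. [3] give further sufficient conditions and ask for more cases in which the corrections can be omitted. All these results use the given sets only.

Redundant inequalities leave $\mathcal F$ unchanged, but they change the path of the iterates. This leads to our question: *How long must a fixed list of half-spaces be if a single pass of successive projection is to produce $\Pi y$ for every $y$?*

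To state the question precisely, we call a map

$$x\mapsto x-\omega\,\frac{(u^Tx-\sigma)^+}{\|u\|_2^2}\,u \tag{2}$$

a *step*, where $(\cdot)^+$ denotes the positive part. The step is *plain* if $\omega=1$, in which case it is the projection onto $\{x\mid u^Tx\le\sigma\}$. Other values of $\omega$ give the relaxed projections of [1, 17]. A *schedule* is a finite list of steps, and it is *exact* if their composition equals $\Pi$ on $\Re^K$. We use the following conventions.

**Assumptions**

1. The real parameters $u\neq0$, $\sigma$, and $\omega>0$ of a step may depend on $K$ and $d$, but not on $y$.
2. The half-space of each step contains $\mathcal F$.

For exact schedules of plain steps, Assumption 2 holds automatically. The first half-space not containing $\mathcal F$ would send two interior points of $\mathcal F$ to the same point.

We construct an exact schedule of $O(K^2\log^2K)$ plain steps (Theorem 2). Apart from (1b) and (1c), it uses only the *tilted constraints*

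$$\mathbf 1^Tx-\beta x_k\le d. \tag{3}$$

We then prove that every exact schedule, plain or not, has at least $K^2/48$ steps (Theorem 3). Thus, the construction is optimal up to a factor $O(\log^2K)$. With relaxation, $K^2+2K$ steps suffice (Theorem 1), and the order $K^2$ is sharp. To our knowledge, neither a polynomial upper bound for plain steps nor a superlinear lower bound was previously available. Theorem 4 shows that a weighted capacity constraint can force an exponentially long description.

## 2. RELAXED SUCCESSIVE PROJECTION METHOD

We first treat relaxed steps, because this easy case supplies the framework for plain ones. For $t\ge0$, let

$$x(t)=(y-t\mathbf 1)^+ .$$

Let $C$ denote the $K$ plain steps for (1b), so that $Cy=x(0)$. If $\mathbf 1^Tx(0)\le d$, then $x(0)=\Pi y$, and no later step moves this point. We therefore suppose in Sections 2–4 that $\mathbf 1^Tx(0)>d$. It is then well known [12] that $\Pi y=x(\tau)$, where $\tau>0$ is the unique solution of $\mathbf 1^Tx(\tau)=d$.

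Our schedules consist of $C$ followed by stages $m=0,\ldots,K-1$. They maintain the following condition on entry to stage $m$:

$(\mathrm I_m)$ *The current point is $x(t)$ with $0\le t\le\tau$, and either $t=\tau$ or $x(t)$ has at least $m$ zero components.*

Condition $(\mathrm I_0)$ holds after $C$. Condition $(\mathrm I_K)$ forces $t=\tau$, because $\mathbf 1^Tx(t)\ge d>0$. It is thus enough for stage $m$ to turn $(\mathrm I_m)$ into $(\mathrm I_{m+1})$. This is automatic when $t=\tau$.

**Lemma 1.** *The step for* (1c) *with $\omega=K/(K-m)$, followed by $C$, turns $(\mathrm I_m)$ into $(\mathrm I_{m+1})$.*

*Proof.* Let $t<\tau$ and $v=\mathbf 1^Tx(t)-d$. The resulting point is $x(t')$ with $t'=t+v/(K-m)$. At most $K-m$ components of $x(t)-x(\tau)$ are nonzero, and each is at most $\tau-t$. Hence, $v\le(K-m)(\tau-t)$ and $t'\le\tau$.

Suppose that $x(t')$ has at most $m$ zeros. Then $x(t)$ and $x(t')$ have the same $K-m$ positive components, each of which has decreased by $v/(K-m)$. Therefore, $\mathbf 1^Tx(t')=d$ and $t'=\tau$. ■

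Counting the steps gives the following theorem:

**Theorem 1.** *There is an exact schedule of $K^2+2K$ relaxed steps that uses only the constraints* (1b) *and* (1c).

**Remark 1.** *This is the Newton iteration underlying variable fixing* [7, 16], *with the number of positive components replaced by a bound known in advance. Running through the reciprocals of all possible slopes is the familiar way of making Richardson's iteration terminate* [19]. *Only stage $0$ is plain, and the factors grow to $K$. The difficulty is to obtain the same effect from plain steps.*

## 3. THE TILTED SUCCESSIVE PROJECTION METHOD

### 3.1. Preliminaries

Fix $\beta\in[K/2,K]$. A *sweep* consists of the plain steps for (3) in the order $k=1,\ldots,K$. These half-spaces contain $\mathcal F$. The *stage with parameters $(\beta,n)$* consists of the plain step for (1c), then $n$ sweeps, and then $C$.

The step for (1c) makes the zero components negative. Applying $C$ at once would discard these negative values. The tilted constraints use them to lower the positive components further.

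Suppose that the stage starts at $x(t)$ with $t<\tau$, and put $v=\mathbf 1^Tx(t)-d$. After the first step, the point is $-g$, where

$$g=\frac vK\,\mathbf 1-x(t). \tag{4}$$

During the sweeps, the point has the form

$$x=-g-\sum_{k=1}^K h_k(\mathbf 1-\beta e_k),$$

where $e_k$ is the $k$th unit vector and the numbers $h_k$ increase from zero. Writing $H=\sum_kh_k$, we have

$$x_k=-g_k-H+\beta h_k,\qquad \mathbf 1^Tx=d-(K-\beta)H. \tag{5}$$

Define

$$D=\|\mathbf 1-\beta e_k\|_2^2=\beta^2-2\beta+K,\qquad b=\frac\beta D,\qquad c=\frac{2\beta-K}{D}.$$

By (5),

$$\mathbf 1^Tx-\beta x_k-d=\beta g_k+(2\beta-K)\sum_{i\ne k}h_i-Dh_k .$$

The $k$th step of a sweep is therefore the update

$$h_k:=\max\Big\{h_k,\ bg_k+c\sum_{i\ne k}h_i\Big\}. \tag{6}$$

Since $K/2\le\beta\le K$, we have

$$0\le c\le b,\qquad 1-(K-1)c=\frac{(K-\beta)^2}{D}\ge0. \tag{7}$$

For an arbitrary $g\in\Re^K$, let $\Phi(g)$ be the value of $H$ after $n$ sweeps of (6), starting from $h=0$. This function is built from the coordinates of $g$ by maxima and nonnegative linear combinations. Hence, $\Phi$ is *convex, nondecreasing, and positively homogeneous*.

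**Lemma 2.** *The stage ends at $x(t')$, where $t'=t+v/K+\Phi(g)$. Moreover, $x_k(t')=0$ whenever the final value of $h_k$ is positive.*

*Proof.* By (4) and (5), the $k$th component just before $C$ is

$$x_k(t)-(t'-t)+\beta h_k .$$

If $h_k=0$, its positive part is $x_k(t')$.

If $h_k>0$, then (3) held with equality just after the last increase of $h_k$. At that moment, $\beta x_k=-(K-\beta)H\le0$. The remaining steps of the sweeps can only lower this component, so $C$ sets it to zero. The number $x_k(t)-(t'-t)$ is smaller still, and thus $x_k(t')=0$ as well. ■

### 3.2. Reduction to Scalar Conditions

For $1\le j\le K$, run $n$ sweeps of (6) on only $j$ of the indices, with $g_k=1$ on those indices and the other $h_k$ held at zero. The final value of $H$ does not depend on which indices are chosen. Denote it by $\phi_j$, and let

$$\psi_j=\frac{(K-j)\phi_j}{j}.$$

For $1\le m\le K-1$, we say that $(\beta,n)$ is *tuned to $m$* if

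$$\psi_m=1\qquad\text{and}\qquad\psi_j\le1\quad\text{for } m<j\le K. \tag{8}$$

Any number of components may cross zero during a stage, and they may do so at any time. The convexity of $\Phi$ allows (8) to cover all these cases.

**Lemma 3.** *A stage whose parameters are tuned to $m$ turns $(\mathrm I_m)$ into $(\mathrm I_{m+1})$.*

*Proof.* Let $t<\tau$, and let $Z$ be the set of zero components of $x(t)$, so that $|Z|\ge m$.

We first show that $t'\le\tau$. Put $\varepsilon=\tau-t$ and

$$\nu=\mathbf 1-\frac{x(t)-x(\tau)}{\varepsilon},\qquad\bar\nu=\frac{\mathbf 1^T\nu}{K}.$$

Then $\nu\in[0,1]^K$, and $\nu_k=1$ on $Z$. Also, $v/K=\varepsilon(1-\bar\nu)$, so that

$$g=\varepsilon(\nu-\bar\nu\mathbf 1)-x(\tau)\le\varepsilon(\nu-\bar\nu\mathbf 1).$$

By Lemma 2 and the monotonicity and homogeneity of $\Phi$, it suffices to prove that

$$\Phi(\nu-\bar\nu\mathbf 1)-\bar\nu\le0. \tag{9}$$

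The left side is convex in $\nu$. We may therefore assume that $\nu$ is the indicator vector of a set $J\supseteq Z$. Let $j=|J|\ge m$. The argument of $\Phi$ then equals $(K-j)/K$ on $J$ and $-j/K$ elsewhere.

Run (6) on this argument while holding $h_k=0$ for $k\notin J$. The sum $H$ increases to

$$\frac{K-j}{K}\,\phi_j=\frac jK\,\psi_j\le\frac jK .$$

Throughout this run, the second term of (6) for an index $k\notin J$ is at most $(c-b)j/K\le0$. Holding these variables at zero therefore has no effect, and (9) follows.

Now suppose that $x(t')$ has at most $m$ zeros. Then $|Z|=m$, and $Z$ is also the zero set of $x(t')$. By Lemma 2, $h_k$ remains zero outside $Z$. On $Z$, (4) gives $g_k=v/K$. Since $\phi_m=m/(K-m)$, we obtain

$$t'-t=\frac vK(1+\phi_m)=\frac v{K-m}.$$

Each of the $K-m$ positive components has decreased by this amount. Hence, $\mathbf 1^Tx(t')=d$ and $t'=\tau$. ■

### 3.3. Determination of the Tilt

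For fixed $n$, each $\psi_j$ is continuous in $\beta$. We find one tilt that moves at least far enough and another that does not move too far, and then choose an intermediate value. A similar tuning of a continuous parameter is used in exact amplitude amplification [4].

**Lemma 4.** *If $1\le m\le K/2$, there is a $\beta_m\in[K/2,K]$ such that $(\beta_m,1)$ is tuned to $m$.*

*Proof.* In a single sweep, each participating index replaces $H$ by $(1+c)H+b$. Thus,

$$\psi_j=(K-j)\,b\,\mu_j,\qquad \mu_j=\frac1j\sum_{i=0}^{j-1}(1+c)^i .$$

The number $(1+c)\mu_j$ is the average defining $\mu_{j+1}$ with its smallest term removed, so $\mu_{j+1}\le(1+c)\mu_j$. By (7),

$$(K-j-1)(1+c)\le\frac{(K-j-1)K}{K-1}\le K-j .$$

It follows that $\psi_1\ge\psi_2\ge\cdots\ge\psi_K$ for every $\beta\in[K/2,K]$.

At $\beta=K/2$, we have $b=2/K$ and $c=0$, so $\psi_m=2(K-m)/K\ge1$. At $\beta=K$, we have $b=1/(K-1)$, so $\psi_m\le\psi_1=1$. Some $\beta$ in the interval gives $\psi_m=1$, and (8) holds there. ■

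**Lemma 5.** *If $K/2<m\le K-1$ and*

$$n_m=\Big\lceil\frac{2K}{K-m}\ln(4K+1)\Big\rceil, \tag{10}$$

*there is a $\beta_m\in[m,m+\frac12]$ such that $(\beta_m,n_m)$ is tuned to $m$.*

*Proof.* Let $\beta\in[m,m+\frac12]$ and $q_j=(j-1)c$. Since $\beta<K$, (7) gives $0\le q_j<1$.

The recursion defining $\phi_j$ has the fixed point $h^*=b/(1-q_j)$ in each participating component. By induction, no component exceeds $h^*$, and each sweep multiplies the largest error $h^*-h_k$ by at most $q_j$. Therefore,

$$(1-q_j^{\,n_m})A_j\le\psi_j\le A_j,\qquad\text{where } A_j=(K-j)h^* . \tag{11}$$

Direct expansion gives

$$D(1-q_j)=(\beta-j)^2+j(K-j),\qquad A_j=1+\frac{(K-\beta)(\beta-j)}{(\beta-j)^2+j(K-j)}. \tag{12}$$

For $j>m$, we have $j>\beta$, so $\psi_j\le1$ on the whole interval. At $\beta=m$, we also have $\psi_m\le A_m=1$.

Now take $\beta=m+\frac12$ and put $s=K-m\ge1$. Using $D\le K^2$ and $K/2<m\le K-1$ in (12), we obtain

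$$A_m=1+\frac{\frac12(s-\frac12)}{\frac14+ms}\ge1+\frac1{4K},\qquad 1-q_m\ge\frac{ms}{K^2}\ge\frac s{2K}.$$

By (10), $q_m^{\,n_m}\le1/(4K+1)$, and (11) gives $\psi_m\ge1$. Continuity completes the proof. ■

## 4. THE COMPLETE ALGORITHM

Let $\beta_1,\ldots,\beta_{K-1}$ be given by Lemmas 4 and 5. Set $n_0=0$, set $n_m=1$ for $1\le m\le K/2$, and define the remaining $n_m$ by (10). These parameters depend on $K$ only.

STEP 1. Project $y$ successively onto the constraints (1b). Set $m=0$.

STEP 2. Project onto (1c).

STEP 3. Repeat $n_m$ times: project onto $\mathbf 1^Tx-\beta_mx_k\le d$ for $k=1,\ldots,K$.

STEP 4. Project successively onto the constraints (1b).

STEP 5. If $m=K-1$, stop. Otherwise, increase $m$ by one and go to Step 2.

Stage 0 is the plain case of Lemma 1, and Lemma 3 applies to the other stages. Hence, $(\mathrm I_K)$ holds at the end. The number of projections is $K+K(K+1)+K\sum_mn_m$. Since $\sum_{1\le s<K/2}1/s\le\ln K$, we have

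$$\sum_mn_m\le K-1+2K\ln K\,\ln(4K+1).$$

We have proved the following theorem:

**Theorem 2.** *For all $K\ge2$ and $d>0$, Steps* 1–5 *form an exact schedule of at most*

$$K^2\big(3+2\ln K\,\ln(4K+1)\big)$$

*plain steps.*

**Remark 2.** *The tilts have short descriptions. In the recursion defining $\phi_m$, the second term of* (6) *always attains the maximum. Thus, $\phi_m$ is a polynomial in $b$ and $c$ of degree at most $mn_m$, whose coefficients are nonnegative integers with sum below $2^{mn_m}$. As a rational function of $\beta$, it tends to zero at infinity, so the equation $\psi_m=1$ is not an identity. Hence, $\beta_m$ is a root of a nonzero integer polynomial whose degree and bit length are polynomial in $K$.*

## 5. LOWER BOUNDS

### 5.1. The Number of Steps

The set $\mathcal F$ has only $K+1$ facets, and a general half-space can combine any number of the constraints. One might therefore expect a much shorter schedule. The next theorem excludes this. Its proof takes several lemmas and is deferred to the Appendix.

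**Theorem 3.** *Under Assumptions* 1 *and* 2, *any schedule that agrees with $\Pi$ in a neighborhood of the vertex $de_K$ has at least $K^2/48$ steps.*

**Remark 3.** *For a network with arc set $\mathcal A$, the DPPQN method projects onto a product of $|\mathcal A|$ such sets. Half-spaces that mix arcs do not avoid the bound. Consider a point that is at the vertex for one arc and in the interior for all the others. Near this point, only steps whose boundary passes through it can act, and their normals involve that arc alone. Theorem* 3 *applies to these steps. Thus, $|\mathcal A|K^2/48$ steps are necessary, and arc decomposition is optimal up to the factor $O(\log^2K)$.*

### 5.2. Unequal Capacity Usage

Our construction handles all zero sets of one size in a single stage. This symmetry is lost if (1c) is replaced by $w^Tx\le d$, where $w_k>0$ is the capacity used by one unit of commodity $k$.

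The *matrix* of the step (2) is $I-\omega uu^T/\|u\|_2^2$. If its entries are algebraic, we define its *denominator* to be the least positive integer that multiplies all of them into algebraic integers. For rational entries, this is the usual common denominator. In general, it divides the product of the leading coefficients of the integer minimal polynomials of the entries. Its binary logarithm is therefore a lower bound on the number of bits needed to list these polynomials.

**Theorem 4.** *Let $K=3r$, and let $w$ contain three copies of each of $1,2,\ldots,2^{r-1}$. Suppose that a schedule computes the projection onto $\{x\mid x\ge0,\ w^Tx\le d\}$ and that its matrices have algebraic entries, with denominators $M_1,\ldots,M_N$. Then $\sum_j\log_2M_j=\Omega(2^{2K/3})$.*

*Proof.* Let $p<4^r$ be an odd prime. Its expansion in base four gives a set $S$ with $\sum_{k\in S}w_k^2=p$. Consider the points

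$$x+tw-\sum_{k\notin S}\lambda_ke_k,$$

where $x\ge0$ has support $S$, $w^Tx=d$, and $t$ and all $\lambda_k$ are positive. They form an open set on which the projection is affine. The matrix $P_S$ of this affine map has diagonal entry $1-w_k^2/p$ for each $k\in S$.

The schedule is piecewise affine with finitely many pieces, and the matrix of each piece is a product of a subsequence of the step matrices. One piece meets the open set in positive measure, so its matrix is $P_S$. The entries of $M_1\cdots M_NP_S$ are then both rational numbers and algebraic integers, and hence are integers. Since $w_k$ is a power of two, $p$ divides $M_1\cdots M_N$.

This holds for every odd prime below $4^r$. The result follows from Chebyshev's estimate $\sum_{p\le X}\ln p=\Omega(X)$ [11, Chap. 22]. ■

For equal weights, the corresponding sum for Steps 1–5 is polynomial in $K$. Indeed, let $\ell$ be the leading coefficient of the polynomial in Remark 2. The denominator of a tilted step divides the norm of the algebraic integer $\ell^2D$, and this norm has polynomially many bits.

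## 6. EXAMPLES

For $K=2$, the equation $\psi_1=1$ has the roots $\beta=1$ and $\beta=2$. With $\beta_1=1$, the tilted constraints are simply $x_2\le d$ and $x_1\le d$. These two redundant bounds make the infinite process in [14, Fig. 1] terminate.

For $K=4$ and $m=2$, the pair $(\beta,n)=(2,1)$ is tuned. Let $d=2$, and suppose that this stage is entered at $(0,0,3,3)$, whose projection is $(0,0,1,1)$. Cycling through (1c) and (1b) would only halve the error in each cycle. The tuned stage proceeds as in Table I.

**TABLE I. A tuned stage for four commodities**

| Constraint | Resulting point |
|---|---|
| (1c) | $(-1,-1,2,2)$ |
| (3), $k=1$ | $(-\frac12,-\frac32,\frac32,\frac32)$ |
| (3), $k=2$ | $(-1,-1,1,1)$ |
| (3), $k=3,4$ | unchanged |
| (1b) | $(0,0,1,1)$ |

**Comment 1.** *Theorem* 2 *concerns exact arithmetic. Since plain steps are nonexpansive, rounding errors made in the individual steps add without being amplified. We do not claim that the schedule is faster than the adaptive algorithms* [5, 8, 14]. *Theorem* 3 *shows that no fixed schedule can match a linear operation count.*

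## 7. CONCLUSION

Straightforward successive projection onto the multicommodity capacity constraints can be made finite without sealing. One fixed list of $O(K^2\log^2K)$ half-spaces gives the exact nearest point for every input, and no list of fewer than $K^2/48$ half-spaces does so. With relaxation, the optimal length is $\Theta(K^2)$.

Two questions remain. We do not know whether the logarithmic factors are needed for plain steps. For unequal weights, Theorem 4 bounds the length of the description, and we do not know whether the number of steps must itself be exponential.

## APPENDIX

We prove Theorem 3 in three parts. We first pass to a cone. We next build inputs that force the schedule to treat commodities in a prescribed order. Finally, we choose an order that is expensive for the given schedule.

The inputs are modeled on the known slow examples for variable fixing, in which one component is fixed at a time [7, 8]. The last part is a weighted form of the greedy argument that a word containing all permutations as subsequences has quadratic length; see [13] for the sharp form of that result.

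Every step is continuous and fixes $de_K$. A step whose half-space has $de_K$ in its interior therefore does nothing for inputs sufficiently near $de_K$. Delete all such steps, number the others $1,\ldots,N$, and move the origin to $de_K$. Near the new origin, $\mathcal F$ coincides with the cone

$$Q=\{x\mid a_k^Tx\le0,\ k=0,\ldots,K-1\},\qquad a_0=\mathbf 1,\quad a_k=-e_k\ \ (k\ge1).$$

The remaining steps and the projection onto $Q$ are positively homogeneous. Hence, the shortened schedule computes the projection onto $Q$ on all of $\Re^K$.

The vectors $a_0,\ldots,a_{K-1}$ form a basis. By Assumption 2 and Farkas' lemma, the normal of step $j$ is

$$u_j=\sum_{k=0}^{K-1}\alpha_{jk}a_k,\qquad\alpha_{jk}\ge0 .$$

Let $T_j=\{k\ge1\mid\alpha_{jk}>0\}$. We say that step $j$ *acts on* an input if it changes the current point in the run started from that input.

**Lemma 6.** *Let $y=\sum_k\lambda_ka_k$ with all $\lambda_k\ge0$. The union of the sets $T_j$ over the steps that act on $y$ is $\{k\ge1\mid\lambda_k>0\}$.*

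*Proof.* The projection of $y$ onto $Q$ is zero. An acting step subtracts a positive multiple of $u_j$. Thus, the coefficients in the basis $(a_k)$ never increase, and they all end at zero. For $k\ge1$, the $k$th coefficient decreases exactly at the acting steps with $k\in T_j$. ■

Fix a set $U\subseteq\{1,\ldots,K-1\}$, and put $J_0=\emptyset$ and $j_0=0$. A *chain in $U$* is a possibly empty sequence $(k_1,j_1),(k_2,j_2),\ldots$ formed as follows:

- $k_i$ is any element of $U\setminus J_{i-1}$;
- $j_i$ is the least index $j>j_{i-1}$ with $k_i\in T_j\subseteq U$;
- $J_i=J_{i-1}\cup T_{j_i}$.

**Lemma 7.** *For every chain in $U$ of length $l-1\ge0$ and every $k_l\in U\setminus J_{l-1}$, there is an index $j>j_{l-1}$ with $k_l\in T_j\subseteq U$.*

*Proof.* Suppose that there is none. Put $j_l=N+1$, $J_l=J_{l-1}\cup\{k_l\}$, and $\theta_i=1-K^{-i}$ for $0\le i\le l$. Define $y\in\Re^K$ by

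$$y_k=\begin{cases}\theta_i-(K-|J_{i-1}|)(\theta_i-\theta_{i-1}) & \text{if } k=k_i,\\ \theta_i & \text{if } k\in J_i\setminus J_{i-1},\ k\ne k_i,\\ \theta_l & \text{if } k\notin J_l .\end{cases}$$

This vector has three properties.

(a) The mean of the components outside $J_i$ is $\theta_i$. This follows by backward induction on $i$.

(b) $y_k\le\theta_i$ for all $k\in J_i$, because the $\theta_i$ increase.

(c) For $i<l$, we have $y_k\ge\theta_i$ for all $k\notin J_i\cup\{k_{i+1}\}$. Only the components $k_r$ with $r\ge i+2$ need checking. For these,

$$y_{k_r}\ge\theta_r-K(\theta_r-\theta_{r-1})=\theta_r-(\theta_{r-1}-\theta_{r-2})\ge\theta_{r-2}\ge\theta_i .$$

For $0\le i\le l$, let

$$z^i=\theta_ia_0+\sum_{k\in J_i}(\theta_i-y_k)a_k,\qquad \xi^i=y-z^i .$$

By (b), Lemma 6 applies to $z^i$, so every step acting on $z^i$ has $T_j\subseteq J_i$. In particular, since $y=z^l$, every step acting on $y$ has $T_j\subseteq U$.

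The vector $\xi^i$ is zero on $J_i$ and equals $y_k-\theta_i$ elsewhere. By (a), $a_0^T\xi^i=0$. Together with (c), this gives, for $i<l$,

$$u_j^T\xi^i=0\ \text{ if } T_j\subseteq J_i,\qquad u_j^T\xi^i\le0\ \text{ if } k_{i+1}\notin T_j. \tag{13}$$

We claim that, for $i=0,\ldots,l-1$, every step $j<j_{i+1}$ that acts on $y$ has $T_j\subseteq J_i$. Otherwise, take the least $i$ for which this fails, and the first offending step $j$. If $i\ge1$, the claim for $i-1$ and the inclusion $T_{j_i}\subseteq J_i$ show that $j>j_i$; for $i=0$, this is trivial. We thus have $j_i<j<j_{i+1}$ and $T_j\subseteq U$. The definition of $j_{i+1}$ gives $k_{i+1}\notin T_j$.

Before step $j$, the runs from $y$ and from $z^i$ are moved only by steps whose sets lie in $J_i$. By (13), these steps commute with translation by $\xi^i$. The two current points just before step $j$ therefore satisfy $\hat y=\hat z+\xi^i$. Since $T_j\not\subseteq J_i$, step $j$ does not act on $z^i$, so $u_j^T\hat z\le0$. By (13), $u_j^T\hat y\le0$ also. Thus, step $j$ does not act on $y$, and this contradiction proves the claim.

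The claim for $i=l-1$ shows that no step acting on $y$ has $k_l\in T_j$. However, the coefficient of $a_{k_l}$ in $y$ is $\theta_l-y_{k_l}>0$. This contradicts Lemma 6. ■

A step with a large set $T_j$ can advance a chain quickly. We compensate by giving it a large weight. Let

$$W(U)=\sum_{j:\ \emptyset\ne T_j\subseteq U}2^{|T_j|}.$$

**Lemma 8.** $W(U)\ge|U|(|U|+1)/12$.

*Proof.* We extend a chain until $J_i=U$. Suppose that $\rho=|U\setminus J_i|>0$. By Lemma 7, each $k\in U\setminus J_i$ has a least index $j(k)>j_i$ with $k\in T_{j(k)}\subseteq U$. Let $\rho_r$ be the number of these $k$ for which $|T_{j(k)}|=r$. Since $\sum_r\rho_r=\rho$ and $\sum_{r\ge1}r^22^{-r}=6$, some $r\ge1$ satisfies

$$\rho_r\ge\frac{\rho\,r^22^{-r}}6 .$$

Among the elements counted by this $\rho_r$, choose $k_{i+1}$ with the largest $j(k)$.

The interval $j_i<j\le j_{i+1}$ then contains at least $\rho_r/r$ steps with $T_j\subseteq U$ and $|T_j|=r$. They contribute at least $2^r\rho_r/r\ge\rho r/6$ to $W(U)$. The new remainder $\rho'=|U\setminus J_{i+1}|$ satisfies $\rho-r\le\rho'<\rho$, so this contribution is at least

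$$\tfrac16\big[\rho+(\rho-1)+\cdots+(\rho'+1)\big].$$

The intervals for different $i$ are disjoint. Adding their contributions gives $W(U)\ge\frac16(1+2+\cdots+|U|)$. ■

*Proof of Theorem 3.* Choose $U$ uniformly at random among the subsets of $\{1,\ldots,K-1\}$. The event $T_j\subseteq U$ has probability $2^{-|T_j|}$, so the expected value of $W(U)$ is at most $N$. The expected value of $|U|(|U|+1)$ is $(K-1)(K+2)/4$. By Lemma 8,

$$N\ge\frac{(K-1)(K+2)}{48}\ge\frac{K^2}{48}.\qquad ■$$
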